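\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\PD}{\mathcal P_d}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diag}{diag}

\title{How Many Summaries Does Generative Quantile Bayes Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative quantile Bayes samples a $d$-dimensional posterior through the gradient of a convex potential that is affine in $q$ learned summary statistics. Its consistency theory assumes that the true posterior has this form. We drop that assumption. For models obeying a Bernstein--von Mises theorem, we find the exact number of summaries needed to recover the posterior on its own $n^{-1/2}$ scale. From this number on, near-minimizers of the training objective give credible sets with correct frequentist coverage. Below it, no choice of networks recovers the oracle credible sets. For the spherical uniform source on which the method is built, the number is \emph{infinite} unless the Fisher information is a scalar function times a fixed matrix. For a Gaussian source it is at most $d(d+3)/2$. When $d\ge2$, Gaussian sources are the only ones for which it is finite in every model. The impossibility results rest on a rigidity property of optimal transport: Brenier maps onto a connected family of normal laws can span a finite-dimensional space only if they all send each source point to the same Mahalanobis radius.
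\end{abstract}

\section{Introduction}

This paper determines when an amortized quantile sampler can keep up with a posterior that concentrates as observations accumulate. The sampler is that of Kim, Zhai and Ro\v{c}kov\'a (2025). Given a dataset $X$ of size $n$, it draws $U$ from a source distribution $F_U$ and returns $\nabla_u\psi(U,X)$, where
\begin{equation}\label{eq:affine}
\psi(u,x)=\varphi(u)+b(u)^\top f(x),\qquad f(x)\in\R^q,
\end{equation}
is convex in $u$. The functions $\varphi,b$ and the summaries $f$ are learned together from simulations. The source is spherical uniform, so that images of centered balls are Monge--Kantorovich credible sets.

The consistency theorem of Kim et al.\ holds for fixed $n$ under \emph{True Quantile Affinity}, the assumption that the potential of the exact posterior has the form \eqref{eq:affine}. They consider this assumption feasible because there are many sufficient statistics to choose from. They also observe that the fitted credible sets contract as $n$ grows, and call this \emph{support shrinkage}. Three questions remain. Is the assumption true? How large must $q$ be? Do the contracting sets have the right shape and coverage?

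Sufficiency does not answer these questions. Equation \eqref{eq:affine} places the vector quantiles of all posteriors in one $q$-dimensional affine space of functions. A family indexed by two sufficient statistics may lie in no such space, for any $q$. We show that this happens even in the Bernstein--von Mises limit, where every posterior is normal, and that the cause is the choice of source.

Affine models for vector quantiles go back to Carlier, Chernozhukov and Galichon (2016, 2017), who discuss sieve approximation and misspecification with given regressors. Learned regressors appear in Sun et al.\ (2022) and Rosenberg et al.\ (2023). The closest work on growing $n$ is Zhai et al.\ (2026). Their general bound contains the approximation error as a separate term, and their rate under affinity takes that term to be zero. Frazier et al.\ (2024) and Li and Tang (2026) give large-sample guarantees for other neural posterior estimators, and Zhai, Jeong and Ro\v{c}kov\'a (2025) treat credible sets from flow matching at fixed $n$. Li et al.\ (2025) use affine transport maps for a single nearly normal posterior. In linearized optimal transport, Aldroubi et al.\ (2021) and Khurana et al.\ (2022) study which transformations of the target act on Brenier maps by composition. We know of no earlier result that gives the necessary number of summaries in \eqref{eq:affine}, or that characterizes when Brenier maps onto normal laws have a finite-dimensional span.

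We prove the following.
\begin{enumerate}
\item For each regular model and each source, there is an explicit $q^*$ such that the posterior can be recovered on the $n^{-1/2}$ scale if and only if $q\ge q^*$. The same threshold governs recovery of the oracle credible sets. For $q\geq q^*$, under a moment condition, near-minimizers of the population objective achieve both and have correct frequentist coverage.
\item For the spherical uniform source, $q^*$ is $d$, $d+1$ or $\infty$. It is finite only when the Fisher information has constant shape. Otherwise True Quantile Affinity fails, for each $q$, at all large $n$. This includes the normal benchmark of Kim et al. In some models no reparametrization helps.
\item A Gaussian source needs at most $d(d+3)/2$ summaries, and this bound is attained. The bound itself is elementary. Its converse is a characterization of the normal law: for $d\ge2$, every other source needs infinitely many summaries in some regular model.
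\item Support shrinkage at the rate $n^{-1/2}$ already occurs with $q=d$. It therefore does not show that the credible sets are correct.
\end{enumerate}

Section \ref{sec:background} recalls vector quantiles and their regions. Section \ref{sec:method} defines the samplers and the notion of accuracy. Section \ref{sec:theory} states the results, Section \ref{sec:examples} works out examples, and Section \ref{sec:conclusion} concludes. Proofs are in the Appendix.

\section{Multivariate Quantiles}\label{sec:background}

\subsection{Sources and Potentials}

A \emph{source} is a distribution $F_U$ on $\R^d$ with finite second moment, whose density $\rho$ is positive almost everywhere on an open convex set $\cU$ and zero outside it. No smoothness is required. Examples are nondegenerate Gaussians, the uniform law on a cube, and the spherical uniform law. The last is the law of a uniform direction multiplied by an independent uniform radius in $(0,1)$.

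A \emph{potential} is a finite convex function $\psi$ on $\cU$. Its conjugate is $\psi^*(y)=\sup_{u\in\cU}\{u^\top y-\psi(u)\}$. By McCann (1995), every distribution on $\R^d$ is the law of $\nabla\psi(U)$, $U\sim F_U$, for a potential that is unique up to a constant. The gradient is the \emph{vector quantile}, or Brenier map, of that distribution.

Let $\PD$ be the set of positive definite $d\times d$ matrices. We write $\Psi_\Sigma$ for the potential of $N(0,\Sigma)$ that vanishes at a fixed point $u_0\in\cU$, and put
\[
Q_\Sigma=\nabla\Psi_\Sigma\in L^2(F_U;\R^d).
\]
For the standard normal source, $Q_\Sigma(u)=\Sigma^{1/2}u$. For the spherical uniform source, no closed form is available in general.

\subsection{Monge--Kantorovich Regions}

Whenever regions are discussed, we assume $\cU=\{u:\|u\|<R\}$ with $0<R\le\infty$. For $0<r<R$, let
\[
K_r(\psi)=\bigcup_{\|u\|\le r}\partial\psi(u),
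\]
which is compact. For $\tau\in(0,1)$, define $r(\tau)$ by $F_U(\|u\|\le r(\tau))=\tau$. For the spherical uniform source, $r(\tau)=\tau$ and $K_\tau(\psi)$ is the quantile region of Chernozhukov et al.\ (2017) and Hallin et al.\ (2021). We compare regions in the Hausdorff distance $d_H$.

\section{Generative Bayes with $q$ Summaries}\label{sec:method}

\subsection{Samplers and Their Training Objective}

Let $\theta\sim\pi$ and $X\mid\theta\sim P^n_\theta$. Probabilities without a subscript refer to this joint law. A \emph{$q$-sampler} is a function of the form \eqref{eq:affine}, with $f$ measurable, such that $\psi(\cdot,x)$ is a potential for each $x$. The functions $\varphi,b,f$ are otherwise arbitrary and may change with $n$, while the integer $q$ stays fixed. The credible set of level $\tau$ is
\[
\hat C_\tau=K_{r(\tau)}\big(\psi(\cdot,X)\big).
\]
The \emph{oracle set} $C_\tau$ is defined in the same way from the potential $\psi^{\rm or}_n(\cdot,X)$ of the exact posterior.

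The population training objective is
\begin{equation}\label{eq:loss}
\mathcal L_n(\psi)=\E\,\ell\big(\psi(\cdot,X),\theta\big),\qquad
\ell(\psi,y)=\int\{\psi(u)+\psi^*(y)-u^\top y\}\dd F_U(u)\ \ge0 .
\end{equation}
For a centered source and centered summaries, this is the dual objective of Kim et al. We call a sequence of $q$-samplers $\psi_n$ \emph{trained} if
\[
\mathcal L_n(\psi_n)\le\inf\{\mathcal L_n(\psi):\psi\text{ a $q$-sampler}\}+o(n^{-1/2}).
\]
The objective scales linearly with the posterior spread, so $n^{-1/2}$ is its natural order.

\subsection{Accuracy on the Scale of the Posterior}

\begin{assumption}[Regular Model]\label{as:regular}
The parameter space $\Theta\subset\R^d$ is open and connected, and $\pi$ charges every nonempty open subset of it. There are a continuous map $\Sigma:\Theta\to\PD$ and $\Theta$-valued statistics $m_n=m_n(X)$ with the following properties. Let $Y_n=\sqrt n(\theta-m_n)$, and let $\nu_n$ be the posterior law of $Y_n$ given $X$. For $\pi$-almost every $\theta$, under $P_\theta^n$,
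\begin{enumerate}
\item $\nu_n$ converges weakly to $N(0,\Sigma(\theta))$ in probability;
\item $Y_n$ converges in distribution to $N(0,\Sigma(\theta))$.
\end{enumerate}
\end{assumption}

This is the conclusion of the Bernstein--von Mises theorem, and it allows dependent observations. By Theorem 10.1 of van der Vaart (1998), it holds for i.i.d.\ models that are differentiable in quadratic mean, have continuous nonsingular Fisher information $\mathcal I$, admit uniformly consistent tests of each $\theta$ against the complement of each neighborhood, and have a positive continuous prior density. There $\Sigma=\mathcal I^{-1}$. One can take for $m_n$ the coordinatewise posterior median, replaced by a fixed point when it falls outside $\Theta$.

For a sampler $\psi$, let $\hat\nu_n$ be the law of $\sqrt n\{\nabla_u\psi(U,X)-m_n\}$ given $X$. Put
\[
\Delta_n(\psi)=\E\,d_{\rm BL}(\hat\nu_n,\nu_n),
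\]
where $d_{\rm BL}$ is the bounded Lipschitz metric. A sequence $\psi_n$ is \emph{accurate} if $\Delta_n(\psi_n)\to0$. This is a weak requirement. It follows if the fitted posterior approaches the true one in total variation, or if their Wasserstein distance is $o_P(n^{-1/2})$. Our impossibility results therefore apply to those criteria as well.

\section{Theoretical Studies}\label{sec:theory}

The threshold is the dimension of an affine hull in $\R^d\times L^2(F_U;\R^d)$:
\begin{equation}\label{eq:qstar}
q^*=\dim\aff\big\{(\theta,Q_{\Sigma(\theta)}):\theta\in\Theta\big\}\in\{d,d+1,\dots,\infty\}.
\end{equation}
It counts $d$ summaries for location, and one more for each direction of variation of $Q_{\Sigma(\theta)}$ that is not affine in $\theta$.

If $\E\|\theta\|^2+\E\tr\Sigma(\theta)<\infty$, regress $Q_{\Sigma(\theta)}$ on $(1,\theta)$ by least squares under the prior. Let $\Gamma$ be the covariance operator of the residual, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Exactly $q^*-d$ of these are positive.

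The accuracy of trained samplers requires one moment condition.

\begin{condition}\label{cond:ui}
The variables $\ell(\Psi_{\Sigma(m_n)},Y_n)$, for $n$ sufficiently large, are uniformly integrable.
\end{condition}

For the standard normal source, these variables equal $\frac12\{\tr\Sigma(m_n)^{1/2}+Y_n^\top\Sigma(m_n)^{-1/2}Y_n\}$. For bounded $\cU$, they are at most a constant times $\|Y_n\|+\{\tr\Sigma(m_n)\}^{1/2}$.

\begin{theorem}[Number of Summaries]\label{thm:count}
Under Assumption \ref{as:regular}, the following hold for every source.
\begin{enumerate}
\item An accurate sequence of $q$-samplers exists if and only if $q\ge q^*$. If $q<q^*$, then
\[
\liminf_{n\to\infty}\ \inf\{\Delta_n(\psi):\psi\text{ a $q$-sampler}\}>0 .
\]
\item If $q\ge q^*$ and Condition \ref{cond:ui} holds, every trained sequence of $q$-samplers is accurate.
\item If $q\ge d$ and $\E\|\theta\|^2+\E\tr\Sigma(\theta)<\infty$, every sequence of $q$-samplers satisfies
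\begin{equation}\label{eq:floor}
\liminf_{n\to\infty}\ n\,\E\big\|\nabla_u\psi_n(\cdot,X)-\nabla_u\psi_n^{\rm or}(\cdot,X)\big\|^2_{L^2(F_U)}\ \ge\sum_{j>q-d}\lambda_j .
\end{equation}
\end{enumerate}
\end{theorem}

The lower bounds range over all $q$-samplers, so larger networks or more simulations cannot overcome them. Eigenvalue tails of the type \eqref{eq:floor} are familiar for networks with a linear decoder (Lanthaler et al., 2022). Here location and shape live on different scales, which produces the regression on $\theta$ and the shift by $d$.

One might hope that an inaccurate sampler could still produce the right credible sets. The next result excludes this.

\begin{theorem}[Credible Sets]\label{thm:sets}
Let Assumption \ref{as:regular} hold, and let $\cU$ be a centered ball or $\R^d$.
\begin{enumerate}
\item A sequence of samplers is accurate if and only if, for almost every $\tau\in(0,1)$,
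\begin{equation}\label{eq:hausdorff}
\sqrt n\,d_H(\hat C_\tau,C_\tau)\to0\quad\text{in probability}.
\end{equation}
\item For an accurate sequence and every $\tau\in(0,1)$,
\[
\int\big|P_\theta^n(\theta\in\hat C_\tau)-\tau\big|\dd\pi(\theta)\to0 .
\]
\item If $q\ge d$ and $\limsup_n\E\|Y_n\|^2<\infty$, every trained sequence of $q$-samplers satisfies
$\sup_{\vartheta\in\hat C_\tau}\|\vartheta-\theta\|=O_P(n^{-1/2})$ for every $\tau\in(0,1)$.
\end{enumerate}
\end{theorem}

Thus for $d\le q<q^*$, training produces support shrinkage at the right rate while the sets fail to match the oracle sets at that rate.

The main difficulty is to evaluate $q^*$ without a formula for $Q_\Sigma$. The following lemma makes this possible.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $\cS\subset\PD$ be connected, and suppose that $\{Q_\Sigma:\Sigma\in\cS\}$ spans a finite-dimensional space. Then the following hold for all $\Sigma_0,\Sigma_1\in\cS$.
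\begin{enumerate}
\item $\|\Sigma_0^{-1/2}Q_{\Sigma_0}(u)\|=\|\Sigma_1^{-1/2}Q_{\Sigma_1}(u)\|$ for almost every $u\in\cU$.
\item If $d=2$, then up to a null set $\cU$ is a finite union of measurable sets, on each of which $Q_{\Sigma_1}$ is a constant matrix times $Q_{\Sigma_0}$.
\end{enumerate}
\end{lemma}

The idea is that, in the coordinates of the finite-dimensional space, the Monge--Amp\`ere equation equates a rational function with the exponential of another. We show that the exponent must then be constant along $\cS$. Following this identity to the boundary of $\cU$ gives our main impossibility result.

\begin{theorem}[Sources on a Ball]\label{thm:ball}
Suppose that $\cU$ is bounded and has a unique outward unit normal at each boundary point. For connected $\cS\subset\PD$, the span of $\{Q_\Sigma:\Sigma\in\cS\}$ is finite-dimensional if and only if all matrices in $\cS$ are proportional. Consequently, in a regular model,
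\[
q^*=\begin{cases}
d&\text{if }\Sigma(\theta)=s(\theta)^2\Sigma_0\text{ with $s>0$ affine},\\
d+1&\text{if }\Sigma(\theta)=s(\theta)^2\Sigma_0\text{ with $s>0$ not affine},\\
\infty&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{corollary}\label{cor:fail}
Use the spherical uniform source in a regular model in which two values of $\Sigma(\cdot)$ are not proportional. For every integer $q$, no sequence of $q$-samplers is accurate, and none satisfies \eqref{eq:hausdorff} at almost every level. Moreover, True Quantile Affinity with $q$ summaries is false for all sufficiently large $n$.
\end{corollary}

Our last theorem identifies all sources that avoid this obstruction.

\begin{theorem}[Gaussian Characterization]\label{thm:gauss}
For a source in dimension $d\ge2$, the following are equivalent.
\begin{enumerate}
\item The source is Gaussian.
\item The maps $\{Q_\Sigma:\Sigma\in\PD\}$ span a finite-dimensional space.
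\item $q^*<\infty$ in every regular model.
\end{enumerate}
In that case the largest value of $q^*$ over regular models is $d(d+3)/2$. For the standard normal source,
\[
q^*=\dim\aff\{(\theta,\Sigma(\theta)^{1/2}):\theta\in\Theta\}.
\]
\end{theorem}

The method can therefore be repaired by taking $U\sim N(0,I_d)$ and $q\ge d(d+3)/2$. The architecture and objective stay the same. Credible sets are still images of balls, with $r(\tau)^2$ the $\tau$-quantile of $\chi^2_d$. Theorems \ref{thm:count} and \ref{thm:sets} then give accuracy and frequentist coverage for trained samplers in every regular model satisfying Condition \ref{cond:ui}.

\section{Worked Examples}\label{sec:examples}

\subsection{The Gaussian Conjugate Model}

Let the observations be i.i.d.\ $N(\mu,\sigma^2)$, with a normal--inverse gamma prior. Theorems \ref{thm:ball} and \ref{thm:gauss} give the following values of $q^*$.
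\begin{center}
\begin{tabular}{llcc}
\hline
$\theta$&$\Sigma(\theta)$&Spherical uniform&Standard normal\\
\hline
$(\mu,\sigma^2)$&$\diag(\sigma^2,2\sigma^4)$&$\infty$&$3$\\
$(\mu,\log\sigma)$&$\diag(\sigma^2,1/2)$&$\infty$&$3$\\
$(\mu,\sigma)$&$\sigma^2\diag(1,1/2)$&$2$&$2$\\
\hline
\end{tabular}
\end{center}
Kim et al.\ use the first row, with the spherical uniform source and $q=2$. Two sufficient statistics exist, yet no fixed $q$ is enough.

Condition \ref{cond:ui} is easy to check here. Take the first row, the standard normal source, and the maximum likelihood estimator $m_n$. Then $\ell(\Psi_{\Sigma(m_n)},Y_n)=\sigma A_n+\sigma^2B_n$, where $A_n,B_n$ are independent of $\theta$ and bounded in $L^2$ for large $n$. So $\E\sigma^2<\infty$ suffices.

\subsection{Two Normal Samples}

The last row of the table suggests changing coordinates instead of changing the source. Fisher information transforms as a Riemannian metric. By Theorem \ref{thm:ball}, a smooth parametrization has finite $q^*$ for the spherical uniform source only if this metric is conformally flat.

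Consider two independent normal samples of size $n$, with unknown means and variances. The Fisher metric is the product of two hyperbolic planes of equal curvature. It is Einstein and does not have constant sectional curvature, so its Weyl tensor is nonzero. Hence $q^*=\infty$ in \emph{every} smooth parametrization of this model. With the standard normal source and $\theta=(\mu_1,\sigma_1,\mu_2,\sigma_2)$, we have $q^*=4$.

\subsection{Linear Regression}

Let $y_i=z_i^\top\theta+\varepsilon_i$, where $\theta,z_i,\varepsilon_i$ are independent standard normal and $d\ge2$. Use the spherical uniform source. The posterior is normal with covariance $(I+\sum_{i\le n}z_iz_i^\top)^{-1}$. As the design varies, these matrices form a connected set and are not all proportional.

If True Quantile Affinity held, the centered posterior quantiles would lie in a finite-dimensional space for almost all designs, and hence for all designs by continuity. Theorem \ref{thm:ball} shows that the assumption fails for every $n\ge1$ and every $q$. Nevertheless $\Sigma(\theta)=I$, so $q^*=d$. Our positive results thus reach models in which exact affinity never holds.

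\section{Concluding Remarks}\label{sec:conclusion}

The number of summaries needed by an affine quantile sampler is set by the span of the limiting vector quantiles. For the spherical uniform source, any variation in the shape of the Fisher information makes this span infinite-dimensional. In dimension at least two, Gaussian sources are the only ones that keep it finite-dimensional in every regular model.

The results have three limits. First, the positive statements concern near-minimizers of the population objective, and do not bound the simulations or optimization steps needed to reach one. Second, we do not determine how quickly the floor in \eqref{eq:floor} decays with $q$. It may be small for large $q$, and inaccuracy need not imply undercoverage. Third, the lower bounds use both convexity and the affine form \eqref{eq:affine}, so they do not cover potentials that depend nonlinearly on the summaries.

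\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}
\item Aldroubi, A., S. Li, and G. K. Rohde (2021). Partitioning signal classes using transport transforms for data analysis and machine learning. \emph{Sampl. Theory Signal Process. Data Anal.} 19.
\item Ax, J. (1971). On Schanuel's conjectures. \emph{Ann. of Math.} 93, 252--268.
\item Boulmezaoud, T. Z., P. Cieutat, and A. Daniilidis (2018). Gradient flows, second-order gradient systems and convexity. \emph{SIAM J. Optim.} 28, 2049--2066.
\item Carlier, G., V. Chernozhukov, and A. Galichon (2016). Vector quantile regression: an optimal transport approach. \emph{Ann. Statist.} 44, 1165--1192.
\item Carlier, G., V. Chernozhukov, and A. Galichon (2017). Vector quantile regression beyond the specified case. \emph{J. Multivariate Anal.} 161, 96--102.
\item Chernozhukov, V., A. Galichon, M. Hallin, and M. Henry (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist.} 45, 223--256.
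\item Frazier, D. T., R. Kelly, C. Drovandi, and D. J. Warne (2024). The statistical accuracy of neural posterior and likelihood estimation. arXiv:2411.12068.
\item Gunning, R. C. and H. Rossi (1965). \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall.
\item Hallin, M., E. del Barrio, J. Cuesta-Albertos, and C. Matr\'an (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. \emph{Ann. Statist.} 49, 1139--1165.
\item Khurana, V., H. Kannan, A. Cloninger, and C. Moosm\"uller (2022). Supervised learning of sheared distributions using linearized optimal transport. arXiv:2201.10590.
\item Kim, J., P. S. Zhai, and V. Ro\v{c}kov\'a (2025). Deep generative quantile Bayes. \emph{AISTATS}. arXiv:2410.08378.
\item Lanthaler, S., S. Mishra, and G. E. Karniadakis (2022). Error estimates for DeepONets: a deep learning framework in infinite dimensions. \emph{Trans. Math. Appl.} 6.
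\item Li, K., W. Han, Y. Wang, and Y. Yang (2025). An optimal transport-based generative model for Bayesian posterior sampling. arXiv:2504.08214.
\item Li, R. and R. Tang (2026). Neural estimation of summary statistics for simulation-based inference with non-asymptotic guarantees. arXiv:2610.13031.
\item \L ojasiewicz, S. (1964). Triangulation of semi-analytic sets. \emph{Ann. Scuola Norm. Sup. Pisa} 18, 449--474.
\item McCann, R. J. (1995). Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80, 309--323.
\item McCann, R. J. (1997). A convexity principle for interacting gases. \emph{Adv. Math.} 128, 153--179.
\item P\'erez-Aros, P., D. Salas, and E. Vilches (2021). Determination of convex functions via subgradients of minimal norm. \emph{Math. Program.} 190, 561--583.
\item Pinkus, A. (2015). \emph{Ridge Functions}. Cambridge University Press.
\item Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.
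\item Rosenberg, A. A., S. Vedula, Y. Romano, and A. M. Bronstein (2023). Fast nonlinear vector quantile regression. \emph{ICLR}.
\item Sun, J., D. Jiang, and Y. Yu (2022). Conditional generative quantile networks via optimal transport. \emph{ICLR Workshop on Deep Generative Models for Highly Structured Data}.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.
\item Zhai, P. S., S. W. Jeong, and V. Ro\v{c}kov\'a (2025). Conditional flow matching for Bayesian posterior inference. arXiv:2510.09534.
\item Zhai, P. S., M. Pachman, P. D. Shipley, and J. Kim (2026). Two-way guidance: simultaneous learning of summary statistics for generative Bayes. arXiv:2610.12850.
\end{list}}

\appendix
\section*{Appendix}
\section{Proof of Theorems}

Appendix \ref{ap:known} lists the published results that we use, and Appendix \ref{ap:convex} develops two lemmas on convergence of potentials. Theorems \ref{thm:count} and \ref{thm:sets} are proved in Appendices \ref{ap:count} and \ref{ap:sets}. The rigidity lemma is proved in Appendix \ref{ap:rigid}, and its consequences in Appendices \ref{ap:ball} and \ref{ap:gauss}.

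\subsection{Useful Results in the Literature}\label{ap:known}

Besides the existence and uniqueness of vector quantiles, we use three facts.

\paragraph{(R1) Convex functions} (Rockafellar, 1970, Sections 10 and 24). On an open convex set, a locally uniformly bounded sequence of convex functions has a locally uniformly convergent subsequence. Pointwise convergence to finite limits on a dense set implies locally uniform convergence. Under such convergence, gradients converge almost everywhere, subgradients are uniformly bounded on compact sets, and limits of subgradients at convergent points are subgradients of the limit.

\paragraph{(R2) The Jacobian equation} (McCann, 1997, Section 4; Villani, 2003, Theorem 4.8). If $\nabla\psi(U)$ has density $p$ for a potential $\psi$, then $\rho=p(\nabla\psi)\det D^2\psi$ almost everywhere on $\cU$. Here $D^2\psi$ is the Alexandrov Hessian.

\paragraph{(R3) Analytic sets.} The common zero set of any family of holomorphic functions on an open subset of $\mathbb C^m$ is locally defined by finitely many holomorphic equations (Gunning and Rossi, 1965, Section II.E). A closed real-analytic subset $Z$ of an open set in $\R^m$ has a locally finite triangulation that is analytic on each open simplex (\L ojasiewicz, 1964). Hence two points in one connected component of $Z$ are joined by a finite chain of continuous arcs $[0,1]\to Z$, each real-analytic on $(0,1)$.

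\subsection{Convergence of Potentials and Regions}\label{ap:convex}

Additive constants do not affect $\nabla\psi$, $K_r(\psi)$ or $\ell(\psi,y)$. We normalize potentials by $\psi(u_0)=0$, and write $\psi_k\to\psi$ for locally uniform convergence on $\cU$. This topology is separable and metrizable. Normalized potentials satisfy the same linear relations as their gradients. Put
\[
J(\psi,\nu)=\int\ell(\psi,y)\dd\nu(y),\qquad \kappa(\Sigma)=\E[U^\top Q_\Sigma(U)] .
\]

\begin{lemma}\label{lem:convex}
\begin{enumerate}
\item[(a)] $\psi_k\to\psi$ if and only if $\nabla\psi_k(U)\to\nabla\psi(U)$ in distribution. In particular, $\Sigma\mapsto\Psi_\Sigma$ is continuous.
\item[(b)] For $M<\infty$, the set of potentials with $\ell(\psi,y)\le M$ for some $\|y\|\le M$ is relatively compact.
\item[(c)] $J(\Psi_\Sigma,N(0,\Sigma))=\kappa(\Sigma)$. If $\nu_k\to N(0,\Sigma)$ weakly, then $\liminf_kJ(\psi_k,\nu_k)\ge\kappa(\Sigma)$ for any potentials $\psi_k$. If moreover $J(\psi_k,\nu_k)\to\kappa(\Sigma)$, then $\psi_k\to\Psi_\Sigma$.
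\item[(d)] $\Psi_\Sigma^*$ is finite on $\R^d$. For almost every $u$, the point $y=Q_\Sigma(u)$ belongs to $\partial\Psi_\Sigma(v)$ only for $v=u$. For such $u$, if $\psi_k\to\Psi_\Sigma$ and $y_k\to y$, there are $v_k\to u$ with $y_k\in\partial\psi_k(v_k)$ for large $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) One direction is (R1). Conversely, suppose the laws converge. We claim that the subgradients are uniformly bounded on compact sets. Otherwise, along a subsequence, there are $u_k\to u\in\cU$ and $p_k\in\partial\psi_k(u_k)$ with $\|p_k\|\to\infty$ and $p_k/\|p_k\|\to e$. For almost every $v\in\cU$ with $e^\top(v-u)>0$, monotonicity gives
\[
\nabla\psi_k(v)^\top(v-u_k)\ge p_k^\top(v-u_k)\to\infty .
\]
These $v$ have positive mass, which contradicts tightness. The sequence is therefore relatively compact. Uniqueness of the vector quantile identifies every limit as $\psi$.

(b) Suppose $\ell(\psi_k,y_k)\le M$ and $\|y_k\|\le M$. The convex functions $g_k(u)=\psi_k(u)+\psi_k^*(y_k)-u^\top y_k$ are nonnegative, with $\int g_k\dd F_U\le M$. For each $u$, we have $g_k\ge g_k(u)$ on a half-space whose boundary passes through $u$. The mass of such half-spaces is bounded below when $u$ stays in a compact subset of $\cU$. So the $g_k$ are locally uniformly bounded. The same holds for $\psi_k(u)=g_k(u)-g_k(u_0)+y_k^\top(u-u_0)$, and (R1) applies.

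(c) Both $\psi$ and $\psi^*$ have affine minorants, and $Q_\Sigma(U)$ has mean zero. Hence
\[
J(\psi,N(0,\Sigma))-\kappa(\Sigma)=\E\big[\psi(U)+\psi^*(Q_\Sigma(U))-U^\top Q_\Sigma(U)\big]\ge0 .
\]
Equality holds exactly when $Q_\Sigma\in\partial\psi$ almost everywhere, that is, when $\psi=\Psi_\Sigma$.

The integrand defining $\ell$ is nonnegative and lower semicontinuous in $(\psi,y)$. Fatou's lemma and Skorokhod's representation show that $J$ is jointly lower semicontinuous. Along any subsequence on which $J(\psi_k,\nu_k)$ is bounded, tightness of $\nu_k$ gives bounded $y_k$ with $\ell(\psi_k,y_k)$ bounded. By (b), a further subsequence of $\psi_k$ converges. Lower semicontinuity and the equality case now give both assertions.

(d) The convex function $\Psi_\Sigma^*$ is finite on the range of $Q_\Sigma$, which is dense. It is therefore finite everywhere. It is differentiable at $Q_\Sigma(u)$ for almost every $u$, which gives uniqueness.

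Thus $u$ is the only minimizer of $\Psi_\Sigma(v)-y^\top v$. Minimizers $v_k$ of $\psi_k(v)-y_k^\top v$ over a small closed ball around $u$ converge to $u$. They are eventually interior points of the ball, and so are global minimizers by convexity.
\end{proof}

The second half of the next lemma uses the principle that a convex function bounded below is determined by its slope, due to Boulmezaoud et al.\ (2018) and P\'erez-Aros et al.\ (2021). We include the short argument for the case needed here.

\begin{lemma}\label{lem:regions}
Let $\cU=\{\|u\|<R\}$.
\begin{enumerate}
\item[(a)] If $\psi_k\to\psi$, then $d_H(K_r(\psi_k),K_r(\psi))\to0$ for all $r\in(0,R)$ outside a countable set that depends only on $\psi$.
\item[(b)] If $d_H(K_r(\psi_k),K_r(\Psi_\Sigma))\to0$ for all $r$ in a dense set $D\subset(0,R)$, then $\psi_k\to\Psi_\Sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose $\psi_k\to\psi$. We first record two inclusions. By (R1), the sets $K_r(\psi_k)$ are uniformly bounded, and all their limit points lie in $K_r(\psi)$.

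Also, for $r'<r$, each $y\in K_{r'}(\psi)$ is a limit of points of $K_r(\psi_k)$. To see this, take $u$ with $\|u\|\le r'$ and $y\in\partial\psi(u)$. Minimize $\psi_k(v)-y^\top v+\|v-u\|^2/2$ over $\|v\|\le r$. The minimizers $v_k$ tend to $u$, so eventually $y+u-v_k\in\partial\psi_k(v_k)$.

(a) Exclude the discontinuities of the monotone functions $r\mapsto\operatorname{dist}(y,K_r(\psi))$, $y\in\mathbb Q^d$. For every remaining $r$, the union $\bigcup_{r'<r}K_{r'}(\psi)$ is dense in $K_r(\psi)$. The two inclusions and compactness give Hausdorff convergence.

(b) The subgradients of $\psi_k$ are locally uniformly bounded, so it suffices to identify a subsequential limit $\psi$. The two inclusions give
\[
K_{r'}(\psi)\subset K_r(\Psi_\Sigma)\subset K_r(\psi)\qquad(r'<r,\ r\in D).
\]
Thus $\phi_1=\psi^*$ is finite on a dense set, and hence everywhere, as is $\phi_2=\Psi_\Sigma^*$. Their subgradients lie in $\overline\cU$. For $u\in\cU$, the relation $u\in\partial\psi^*(y)$ is equivalent to $y\in\partial\psi(u)$. The displayed inclusions therefore show that
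\[
s(y)=\min\{\|u\|:u\in\partial\phi_i(y)\}
\]
is the same for $i=1,2$. Both functions have the nonempty compact set of minimizers $\{s=0\}=\partial\Psi_\Sigma(0)$, so both have compact sublevel sets. Subtract constants so that both minima are zero.

For $a>1$ and $c>0$, let $y$ maximize $\phi_1-a\phi_2$ on $\{\phi_2\le c\}$. Suppose $s(y)>0$, and move in the unit direction opposite to the least-norm subgradient of $\phi_2$. The directional derivative of $\phi_2$ is $-s(y)$, and that of $\phi_1$ is at least $-s(y)$. A small step stays in the sublevel set and increases $\phi_1-a\phi_2$, a contradiction.

So $s(y)=0$, and the maximum is zero. Letting $c\to\infty$ and $a\downarrow1$ gives $\phi_1\le\phi_2$. By symmetry they are equal. Conjugating and normalizing gives $\psi=\Psi_\Sigma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:count}}\label{ap:count}

Realize the datasets for all $n$ on one probability space with a common $\theta$. We apply the deterministic lemmas along almost surely convergent subsequences. Let $\bar\psi_n$ be the normalized version of
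\[
u\mapsto\sqrt n\{\psi_n(u,X)-m_n^\top u\}.
\]
By Assumption \ref{as:regular} and Lemma \ref{lem:convex}(a),
\begin{equation}\label{eq:equiv}
\psi_n\text{ is accurate}\iff\bar\psi_n\to\Psi_{\Sigma(\theta)}\text{ in probability}.
\end{equation}
The rescaled oracle potential always has this limit. Direct calculation gives
\begin{equation}\label{eq:scale}
\sqrt n\,\mathcal L_n(\psi_n)=\E\,\ell(\bar\psi_n,Y_n)=\E J(\bar\psi_n,\nu_n),\qquad
\sqrt n(\hat C_\tau-m_n)=K_{r(\tau)}(\bar\psi_n).
\end{equation}

\paragraph{Part 1, sufficiency.} If $q^*\le q$, the pair $(\vartheta,\Psi_{\Sigma(\vartheta)})$ is an affine function of $q$ continuous coordinates $g(\vartheta)$. Hence
\[
\psi_n^\circ(u,X)=m_n^\top u+n^{-1/2}\Psi_{\Sigma(m_n)}(u)
\]
is a $q$-sampler with summaries $g(m_n)$. Its rescaling is $\Psi_{\Sigma(m_n)}$, and $m_n\to\theta$ in probability. It is accurate by \eqref{eq:equiv}.

\paragraph{Part 1, necessity.} We use one observation twice. If random vectors in a fixed Euclidean space each lie in a deterministic affine subspace of dimension at most $q$, then so does any limit in distribution. Indeed, affine dependence of $q+2$ independent copies is a closed condition. So the support of the limit contains no $q+2$ affinely independent points.

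Choose a bounded scalar function $\chi_0$ with compact support in $\cU$ and $\int\chi_0\dd F_U=1$. Bounded, compactly supported vector fields of mean zero are dense in the mean-zero subspace of $L^2(F_U;\R^d)$. Choose an orthonormal basis $\chi_1,\chi_2,\ldots$ of that subspace among them. For fixed $M$, define
\[
A_n=\Big(\int\chi_0\nabla_u\psi_n\dd F_U,\ \Big(\sqrt n\int\chi_j^\top\nabla_u\psi_n\dd F_U\Big)_{j=1}^M\Big),\qquad
z(\vartheta)=\Big(\int\chi_j^\top Q_{\Sigma(\vartheta)}\dd F_U\Big)_{j=1}^M .
\]
The vector $A_n$ is linear in $\psi_n(\cdot,X)$, so it lies in an affine subspace of dimension at most $q$. Since $\chi_j$ has mean zero for $j\ge1$,
\begin{equation}\label{eq:An}
A_n=\Big(m_n+n^{-1/2}\int\chi_0\nabla\bar\psi_n\dd F_U,\ \Big(\int\chi_j^\top\nabla\bar\psi_n\dd F_U\Big)_{j=1}^M\Big).
\end{equation}

Suppose that $\Delta_n(\psi_n)\to0$ along some subsequence. By \eqref{eq:equiv} and (R1), $A_n\to(\theta,z(\theta))$ in probability along it. The function $z$ is continuous and $\pi$ has full support in $\Theta$. So $\{(\vartheta,z(\vartheta)):\vartheta\in\Theta\}$ has affine dimension at most $q$. As $M\to\infty$ this dimension increases to $q^*$, because each $Q_\Sigma$ has mean zero. Thus $q^*\le q$. The subsequence was arbitrary, so the positive lower limit for $q<q^*$ follows too.

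\paragraph{Part 2.} We first check that $(\vartheta,y)\mapsto\ell(\Psi_{\Sigma(\vartheta)},y)$ is continuous. Each $\Psi_\Sigma$ is integrable, since it lies between an affine function and $Q_\Sigma(u)^\top(u-u_0)$. Integration is continuous on the finite-dimensional span of the $\Psi_{\Sigma(\vartheta)}$. If $\Sigma_k\to\Sigma$, Lemma \ref{lem:convex}(d) gives $\Psi_{\Sigma_k}^*\to\Psi_\Sigma^*$ on a dense set, and hence locally uniformly. This proves continuity.

Assumption \ref{as:regular} and Condition \ref{cond:ui} now yield
\[
\sqrt n\,\mathcal L_n(\psi_n^\circ)\to\E\,\kappa(\Sigma(\theta))<\infty .
\]
For a trained sequence, put $D_n=J(\bar\psi_n,\nu_n)-\kappa(\Sigma(\theta))$. Comparison with $\psi_n^\circ$ gives $\limsup_n\E D_n\le0$. By Lemma \ref{lem:convex}(c), the negative part of $D_n$ tends to zero in probability. It is bounded by the integrable variable $\kappa(\Sigma(\theta))$, so $\E|D_n|\to0$. The last assertion of Lemma \ref{lem:convex}(c) and \eqref{eq:equiv} give accuracy.

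\paragraph{Part 3.} Suppose the left side of \eqref{eq:floor} is $L<\infty$, and pass to a subsequence attaining it. Compare \eqref{eq:An} with the same expression for the oracle. The first block of $A_n$ tends to $\theta$ in probability. By Bessel's inequality, the second block is $z(\theta)+o_P(1)+\xi_n$ with $\limsup_n\E\|\xi_n\|^2\le L$. Along a further subsequence, $A_n$ converges in distribution to a vector $(\theta,V)$ with $\E\|V-z(\theta)\|^2\le L$.

This vector lies in an affine subspace of dimension at most $q$, whose projection on the first block is all of $\R^d$. Hence $V-a-B\theta\in W$ almost surely, for some $a,B$ and a subspace $W\subset\R^M$ of dimension at most $q-d$. Let $P$ be the orthogonal projection onto $W^\perp$, and let $\Gamma_M$ be the compression of $\Gamma$ to $\chi_1,\ldots,\chi_M$. Then
\[
L\ge\E\|P\{z(\theta)-a-B\theta\}\|^2\ge\tr(P\Gamma_M)\ge\tr\Gamma_M-\sum_{j\le q-d}\lambda_j .
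\]
The middle step is least squares, and the last is the variational characterization of eigenvalue sums. Let $M\to\infty$.\qed

\subsection{Proof of Theorem \ref{thm:sets}}\label{ap:sets}

\paragraph{Part 1.} For each $\theta$, Lemma \ref{lem:regions}(a) applied to $\Psi_{\Sigma(\theta)}$ excludes countably many levels. The excluded pairs $(\theta,\tau)$ form a Borel set, since $\operatorname{dist}(y,K_r(\psi))$ is lower semicontinuous in $(r,\psi)$. By Fubini's theorem, almost every $\tau$ is excluded with prior probability zero. At such levels, any accurate sequence satisfies
\begin{equation}\label{eq:regionlimit}
d_H\big(K_{r(\tau)}(\bar\psi_n),K_{r(\tau)}(\Psi_{\Sigma(\theta)})\big)\to0\quad\text{in probability},
\end{equation}
and so does the oracle. Together with \eqref{eq:scale}, this proves \eqref{eq:hausdorff}.

Conversely, \eqref{eq:hausdorff} and the oracle limit give \eqref{eq:regionlimit} on a countable dense set of levels. Every subsequence has a further subsequence along which all these limits hold almost surely. Lemma \ref{lem:regions}(b) and \eqref{eq:equiv} give accuracy.

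\paragraph{Part 2.} Put $r=r(\tau)$. Take $u$ as in Lemma \ref{lem:convex}(d), with $\|u\|\ne r$. The map $(\psi,y)\mapsto\mathbf 1\{y\in K_r(\psi)\}$ is continuous at $(\Psi_\Sigma,Q_\Sigma(u))$, with value $\mathbf 1\{\|u\|<r\}$. This follows from that lemma when $\|u\|<r$, and from uniqueness of $u$ and (R1) when $\|u\|>r$.

By \eqref{eq:equiv}, every subsequence has a further subsequence along which $\bar\psi_n\to\Psi_{\Sigma(\theta)}$ in $P_\theta^n$-probability for almost every $\theta$. Under $P^n_\theta$, the vector $Y_n$ converges in distribution to $Q_{\Sigma(\theta)}(U)$. The continuous mapping theorem gives, along this subsequence,
\[
P_\theta^n(\theta\in\hat C_\tau)=P_\theta^n\big(Y_n\in K_r(\bar\psi_n)\big)\to F_U(\|u\|<r)=\tau .
\]
Bounded convergence completes the proof.

\paragraph{Part 3.} Compare with the $d$-sampler $m_n^\top u+\|u\|^2/(2\sqrt n)$. With $U$ independent of $Y_n$, this gives
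\[
\E\,\ell(\bar\psi_n,Y_n)\le\tfrac12\E\|U-Y_n\|^2+o(1)=O(1).
\]
By Markov's inequality and Lemma \ref{lem:convex}(b), $\bar\psi_n$ lies in a fixed compact set with probability arbitrarily close to one. The regions $K_{r(\tau)}$ are uniformly bounded on a compact set of potentials. The claim follows from \eqref{eq:scale} and $Y_n=O_P(1)$.\qed

\subsection{Proof of Lemma \ref{lem:rigid}}\label{ap:rigid}

We begin with a finiteness statement. It is an elementary relative of the functional transcendence theorem of Ax (1971).

\begin{lemma}\label{lem:logder}
Let $V,W$ be finite-dimensional spaces of complex-valued real-analytic functions on $(0,1)$. Only finitely many $g\in V$ satisfy $w'=gw$ for some nonzero $w\in W$.
\end{lemma}

\begin{proof}
We may assume that $k=\dim W$ and $m=\dim V$ are positive. By analyticity, the Wronskian of a basis of $W$ is nonzero on some subinterval $I$. On $I$, all elements of $W$ solve one equation
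\[
w^{(k)}+a_{k-1}w^{(k-1)}+\dots+a_0w=0 .
\]
A nonzero solution of $w'=gw$ never vanishes. By induction, $w^{(j)}/w$ equals $g^j$ plus a polynomial of degree less than $j$ in $g,g',g'',\ldots$.

Again by analyticity, we can choose $t_1,\ldots,t_m\in I$ such that $x_i=g(t_i)$ are linear coordinates on $V$. Each derivative $g^{(l)}(t_i)$ is then a linear form in $x$. Dividing the equation by $w$ and evaluating at $t_i$ gives
\[
x_i^k=p_i(x_1,\ldots,x_m),\qquad\deg p_i<k,\qquad i=1,\ldots,m,
\]
where the polynomials $p_i$ do not depend on $w$. On the solution set of this system, repeated substitution reduces every polynomial to a combination of the $k^m$ monomials with all exponents below $k$. Polynomials interpolate arbitrary values on finite sets, so there are at most $k^m$ solutions.
\end{proof}

\paragraph{Step 1: reduction to analytic arcs.} Choose a basis $Q_1,\ldots,Q_K$ of the span from among the maps $Q_\Sigma$, $\Sigma\in\cS$. Let $H_1,\ldots,H_K$ be the Alexandrov Hessians of their potentials. For $c\in\R^K$, put $v_c=\sum_kc_kQ_k$ and $H_c=\sum_kc_kH_k$.

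For $\Sigma\in\cS$ we have $Q_\Sigma=v_{c(\Sigma)}$, and $c(\cdot)$ is continuous by Lemma \ref{lem:convex}(a). Squaring the equation in (R2) gives
\begin{equation}\label{eq:MA}
\exp\{v_c(u)^\top\Sigma^{-1}v_c(u)\}=\frac{\{\det H_c(u)\}^2}{\rho(u)^2\det(2\pi\Sigma)}
\end{equation}
at $c=c(\Sigma)$, for almost every $u$. Apply this to a countable dense subset of $\cS$ and use continuity. We obtain one set $G\subset\cU$ of full measure on which $0<\rho<\infty$ and \eqref{eq:MA} holds for all $\Sigma\in\cS$.

Let $Z$ be the set of all $(c,\Sigma)\in\R^K\times\PD$ such that \eqref{eq:MA} holds for every $u\in G$, and $v_c(U)$ has the same mixed moments as $N(0,\Sigma)$. These moments are finite because each $Q_k(U)$ is normal. The moment conditions are polynomial equations in $(c,\Sigma)$, and they imply $v_c(U)\sim N(0,\Sigma)$. We do not require $v_c$ to be monotone.

All the defining equations extend holomorphically to complex $c$ and invertible complex symmetric $\Sigma$. By (R3), $Z$ is a closed real-analytic subset of $\R^K\times\PD$. It contains the connected set $\{(c(\Sigma),\Sigma):\Sigma\in\cS\}$. The points corresponding to $\Sigma_0$ and $\Sigma_1$ are therefore joined in $Z$ by a finite chain of arcs as in (R3).

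Both conclusions of the lemma pass along a finite chain. It thus suffices to prove them, with $v_c$ in place of $Q_\Sigma$, for the endpoints of one arc $t\mapsto(c(t),\Sigma(t))$.

\paragraph{Step 2: the Mahalanobis radius is constant.} For $u\in G$, let
\[
E_u(t)=v_{c(t)}(u)^\top\Sigma(t)^{-1}v_{c(t)}(u).
\]
As a function of $t$, $E_u$ lies in the span of the functions $c_kc_l(\Sigma^{-1})_{ij}$. By \eqref{eq:MA}, $e^{E_u}$ lies in the span of the monomials of degree $2d$ in $c$, each divided by $\det\Sigma$. Both spaces are finite-dimensional and independent of $u$.

Since $(e^{E_u})'=E_u'e^{E_u}$, Lemma \ref{lem:logder} shows that $E_u'$ ranges over finitely many real-valued analytic functions $g_1,\ldots,g_M$. Let $G_i=\{u\in G:E_u'=g_i\}$. These sets are measurable, and we discard those of measure zero. For $a>0$, put
\[
L_i(t)=\int_{G_i}e^{-aE_u(t)}\dd F_U(u)>0,\qquad\text{so that}\qquad L_i'=-ag_iL_i .
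\]
For every $t$, $E_U(t)$ has the $\chi_d^2$ law. Hence $\sum_iL_i$ is constant in $t$, and differentiating twice gives
\begin{equation}\label{eq:positive}
\sum_i\{a^2g_i(t)^2-ag_i'(t)\}L_i(t)=0 .
\end{equation}

Suppose some $g_i$ is not identically zero. By analyticity, choose $t$ at which none of the nonzero functions $g_i$ vanishes. For large $a$, each of their terms in \eqref{eq:positive} is strictly positive, while the remaining terms are zero. This is a contradiction. So for almost every $u$, $E_u$ is constant on $(0,1)$, and by continuity on $[0,1]$. This proves part 1.

\paragraph{Step 3: the planar case.} Identify $\R^2$ with $\mathbb C$, and put $w_u(t)=\Sigma(t)^{-1/2}v_{c(t)}(u)$. These functions of $t$ lie in a fixed finite-dimensional space of analytic functions. For almost every $u$, Step 2 shows that $|w_u|^2=E_u$ is a constant, which is positive. Therefore
\[
w_u'/w_u=w_u'\,\overline{w_u}/E_u
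\]
also lies in a fixed finite-dimensional space. By Lemma \ref{lem:logder}, it ranges over finitely many functions. Hence $w_u(1)/w_u(0)$ takes finitely many values, all of modulus one. On each level set of this ratio,
\[
v_{c(1)}=\Sigma(1)^{1/2}\,O\,\Sigma(0)^{-1/2}\,v_{c(0)}
\]
for a constant rotation $O$. This proves part 2.\qed

\subsection{Proof of Theorem \ref{thm:ball} and Corollary \ref{cor:fail}}\label{ap:ball}

We have $Q_{s^2\Sigma_0}=sQ_{\Sigma_0}$ for $s>0$. So proportional matrices give a one-dimensional span. In that case $q^*=\dim\aff\{(\theta,s(\theta))\}$, which is $d$ if $s$ is affine and $d+1$ otherwise.

Conversely, suppose the span is finite-dimensional. We may assume $d\ge2$. Take pairwise nonproportional $\Sigma_1,\ldots,\Sigma_k\in\cS$, and suppose that $\sum_ja_jQ_{\Sigma_j}=0$. We show that every $a_j$ is zero.

Let $G$ be a set of full measure on which these potentials are differentiable, the relation holds, and
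\[
h(u)=\|\Sigma_j^{-1/2}Q_{\Sigma_j}(u)\|
\]
does not depend on $j$. Such a set exists by Lemma \ref{lem:rigid}.

Fix a unit vector $\omega$. The set $Q_{\Sigma_1}(G)$ is dense, so there are $u_l\in G$ with $\|Q_{\Sigma_1}(u_l)-l\omega\|\le1$. Along a subsequence, $u_l\to\bar u\in\overline\cU$. Since $h(u_l)\to\infty$, we have $\|Q_{\Sigma_j}(u_l)\|\to\infty$ for every $j$.

Let $e$ be a limit point of $Q_{\Sigma_j}(u_l)/\|Q_{\Sigma_j}(u_l)\|$. Divide the monotonicity inequality
\[
\{Q_{\Sigma_j}(u_l)-Q_{\Sigma_j}(v)\}^\top(u_l-v)\ge0,\qquad v\in G,
\]
by $\|Q_{\Sigma_j}(u_l)\|$ and pass to the limit. This gives $e^\top(\bar u-v)\ge0$ for $v\in G$, and so for all $v\in\cU$. Thus $\bar u$ is a boundary point and $e$ is the outward unit normal there. Taking $j=1$ identifies this normal as $\omega$. It follows that
\[
Q_{\Sigma_j}(u_l)/h(u_l)\to\omega/\|\Sigma_j^{-1/2}\omega\|\qquad\text{for every }j .
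\]
Write $p_j(y)=y^\top\Sigma_j^{-1}y$. The linear relation and homogeneity give
\begin{equation}\label{eq:roots}
\sum_ja_j\,p_j(y)^{-1/2}=0\qquad\text{for all }y\ne0 .
\end{equation}

Choose linearly independent $\alpha,\beta\in\R^d$ with $p_i(\alpha)p_j(\beta)\ne p_j(\alpha)p_i(\beta)$ for all $i\ne j$. This only requires avoiding the zeros of finitely many nonzero polynomials. The quadratics $t\mapsto p_j(\alpha+t\beta)$ are positive on $\R$ and pairwise nonproportional. Their roots $\zeta_j$ in the upper half-plane are therefore distinct.

Continue \eqref{eq:roots} analytically in $t$, along a path from the real axis to $\zeta_j$ that avoids the other roots. Only the $j$th inverse square root becomes unbounded. Hence $a_j=0$.

A finite-dimensional span thus allows only finitely many values of $\Sigma/\tr\Sigma$ on $\cS$. Since $\cS$ is connected, there is only one. Applying this to $\cS=\Sigma(\Theta)$ completes the proof of Theorem \ref{thm:ball}.

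In the setting of Corollary \ref{cor:fail}, we now have $q^*=\infty$. Theorems \ref{thm:count} and \ref{thm:sets} give the first two assertions. If True Quantile Affinity holds with $q$ summaries at sample size $n$, then some $q$-sampler has $\Delta_n=0$. Part 1 of Theorem \ref{thm:count} allows this for only finitely many $n$.\qed

\subsection{Proof of Theorem \ref{thm:gauss}}\label{ap:gauss}

\paragraph{Statement 1 implies 2, and 2 implies 3.} For the source $N(a,C)$, we have $Q_\Sigma(u)=A_\Sigma(u-a)$, where $A_\Sigma$ is the positive definite solution of $ACA=\Sigma$. These maps span a space of dimension $d(d+1)/2$. This gives statement 2, the bound $q^*\le d(d+3)/2$, and the formula for the standard normal source. Statement 2 implies 3 by \eqref{eq:qstar}.

\paragraph{Statement 3 implies 2, and the bound is attained.} Take distinct points $\theta_k\in\R^d$ without an accumulation point, and matrices $0\prec\Sigma_k\preceq I$. Using bump functions, choose a smooth $g:\R^d\to\R^d$ with $Dg(\theta_k)=(\Sigma_k^{-1}-I)^{1/2}$. Consider i.i.d.\ observations from $N((\theta,g(\theta)),I_{2d})$, with a standard normal prior.

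This model is differentiable in quadratic mean, with Fisher information $I+Dg^\top Dg$. The sample mean of the first $d$ coordinates supplies uniformly consistent tests. So the model is regular, and $\Sigma(\theta_k)=\Sigma_k$.

If statement 2 fails, choose infinitely many $\Sigma_k$ with linearly independent $Q_{\Sigma_k}$. Rescaling makes $\Sigma_k\preceq I$ and preserves independence. The resulting model has $q^*=\infty$.

For a Gaussian source, prescribe $\Sigma_0=I/2$ at $d+1$ affinely independent points. At $d(d+1)/2$ further points, prescribe nearby $\Sigma_k$ such that the differences $A_{\Sigma_k}-A_{\Sigma_0}$ form a basis of the symmetric matrices. The resulting model has $q^*=d(d+3)/2$.

\paragraph{Statement 2 implies 1.} Let $V$ be the finite-dimensional span of the maps $Q_\Sigma$. The corresponding space of normalized potentials is closed. By Lemma \ref{lem:convex}(a), $V$ also contains the vector quantiles of all degenerate centered normal laws.

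We first reduce to the plane. Let $P$ be a $2\times d$ matrix with orthonormal rows. The law of $PU$ is a source on $P\cU$; denote its normal quantiles by $Q^P_\Sigma$. The map $u\mapsto P^\top Q^P_\Sigma(Pu)$ is the gradient of a convex function, and it pushes $F_U$ to $N(0,P^\top\Sigma P)$. It therefore belongs to $V$. So the law of $PU$ also satisfies statement 2. If every $PU$ is Gaussian then so is $U$, and we may assume $d=2$.

For a unit vector $e$, let $F_e$ be the distribution function of $e^\top U$. Put $g_e=\Phi^{-1}\circ F_e$ on the interval $e^\top\cU$, where $\Phi$ is the standard normal distribution function. The function $g_e$ is continuous and strictly increasing. The map $u\mapsto e\,g_e(e^\top u)$ is the vector quantile of $N(0,ee^\top)$, so it lies in $V$.

We next apply a classical differentiation argument for ridge functions (see Pinkus, 2015). Let $K=\dim V$. Any $K+1$ pairwise nonparallel directions satisfy a nontrivial relation
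\[
\sum_{i=1}^{K+1}a_ie_i\,g_{e_i}(e_i^\top u)=0\qquad\text{on }\cU .
\]
Fix $i$ with $a_i\ne0$. For each $j\ne i$, differentiate once in the direction perpendicular to $e_j$, in the sense of distributions. Only the $i$th term survives, and we get $g_{e_i}^{(K)}=0$. Hence $g_e$ is a polynomial for all but finitely many $e$.

Now apply part 2 of Lemma \ref{lem:rigid} with $\cS=\PD$, comparing $Q_I$ with each member of a basis of $V$ chosen among the $Q_\Sigma$. Intersecting the resulting finite partitions gives a set $A$ of positive measure on which every element of $V$ is a constant matrix times $Q_I$. On $A$, all the scalar functions $g_e(e^\top u)$ therefore lie in the span of the two coordinates of $Q_I$.

Suppose that three pairwise nonparallel directions have polynomial $g_e$ of degree at least two. The three functions $g_{e_i}(e_i^\top u)$ satisfy a nontrivial linear relation on $A$. Since they are polynomials, the relation holds on all of $\R^2$. Its terms of highest degree give a nontrivial relation among the powers $(e_i^\top u)^m$, for some $m\ge2$. Differentiating in the directions perpendicular to two of the $e_i$ shows that the third coefficient is zero. This applies to each coefficient, a contradiction.

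Hence $g_e$ is affine for all but finitely many $e$. Since $g_e(e^\top U)$ is standard normal, $e^\top U$ is normal for a dense set of directions, and by continuity for all directions. Thus $U$ is Gaussian.\qed

\end{document}
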